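# A Short Proof of the Characterization of Realizable Bayes-Consistency for Metric Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsir Cohen, Hanneke and Kontorovich (2026) characterized realizable strong universal Bayes-consistency for compactly parameterized classes under a possibly unbounded metric loss. A consistent rule exists exactly when the class has no infinite Littlestone tree with diverging label gaps. We give a short proof of this theorem under the same hypotheses. The lower bound is a deterministic diagonal argument. For the upper bound, we assign an ordinal rank to each realizable sample and predict a label that preserves the rank. Consistency then follows from one inequality and dominated convergence. The original proof relies on a measurable determinacy theorem for Gale-Stewart games and on the consistency theorem for the MedNet algorithm. Ours needs neither, and uses only textbook facts about Polish spaces and measure.

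## 1. Introduction

When the loss is an unbounded metric, a predictor can be accurate with high probability and still have infinite risk. Tsir Cohen, Hanneke and Kontorovich (2026) determined which compactly parameterized classes allow a learner to avoid this on all realizable data. This paper proves their theorem by a more direct route.

**The setting.** Let $(\mathcal X,\rho)$ and $(\mathcal Y,\ell)$ be metric spaces of instances and labels, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. For a distribution $\mu$ on $\mathcal X\times\mathcal Y$, the risk of a predictor $f$ is
$$R_\mu(f):=\mathbb E_{(X,Y)\sim\mu}\,\ell(f(X),Y).$$
Call $\mu$ *realizable* if $\inf_{f\in\mathcal H}R_\mu(f)=0$. The goal is one learning rule whose risk on i.i.d. data tends to zero almost surely under every realizable $\mu$.

**Main result (informal; see Section 4).** Such a rule exists if and only if $\mathcal H$ has no infinite Littlestone tree in which the distance between sibling labels tends to infinity with the depth.

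**Proof architecture.** An infinite tree has countably many edges, so a learner has only countably many outputs on samples made of those edges. We choose one path that defeats each output infinitely often. This proves the lower bound.

For the upper bound, we repeatedly discard the samples that cannot be extended in two arbitrarily distant ways. In the absence of a tree, every sample is discarded at some countable stage, called its rank. Along the data the rank is eventually constant. From then on, the rank-preserving labels at a test point include the true label, and their diameter is bounded uniformly in the point. Compactness of the parameter space makes the same diameter tend to zero pointwise. Dominated convergence finishes the proof.

**Contributions.** The theorem is due to Tsir Cohen et al. (2026). We simplify both halves of its proof.

- The **lower bound** uses no random path, conditioning, Borel-Cantelli lemma or Fubini argument.
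- The **upper bound** shows that predicting a rank-preserving label is already consistent. This removes the game and its simulation, the sample split, the partition of $\mathcal X$, and the auxiliary learner in each cell. Measurability of the rule is proved directly.

**Organization.** Section 2 credits earlier work, and Section 3 gives a motivating example. The theorem is stated in Section 4 and proved in Sections 5 and 6.

## 2. Related work

**The original proof.** The only earlier proof we know is that of Tsir Cohen et al. (2026). They obtain a measurable winning strategy from Bousquet et al. (2021, Theorem B.1) and simulate it on half of the sample. They then partition $\mathcal X$ into countably many cells with bounded label ranges and run MedNet (Tsir Cohen and Kontorovich, 2022) in each cell. We keep their central idea that stabilization yields label sets of bounded diameter containing the true label. We also keep their atomic distribution along a tree path, and their use of compactness to realize infinite paths and to attain zero risk. The additional observation here is that their compactness hypothesis makes the label sets shrink, so no second learning stage is needed.

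**Ordinal ranks in learning.** Our rule is a variant of the Standard Optimal Algorithm of Littlestone (1988). Bousquet et al. (2021) extended that algorithm to ordinal dimensions, and Hanneke, Moran and Zhang (2023) treated countable label spaces. The plan of deducing measurability from analytic level sets and a countable bound on the rank comes from Bousquet et al., who obtain the bound from the Kunen-Martin theorem (Kechris, 1995, Theorem 31.1). Lemma 6.3 is a special case of that boundedness principle. We prove it directly by a pigeonhole-and-limit argument of a kind standard in descriptive set theory.

**Other ingredients.** Convergence of the nearest-neighbor distance is due to Cover and Hart (1967). In binary online prediction, Lu (2026) also uses a quantity that decreases as the sample grows and eventually stabilizes. That paper also counts finite histories on a countable domain to limit what can be learned, as our diagonal argument does.

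## 3. Fitting the sample is insufficient

The following example motivates the rank and is not used in the proof. Take $\mathcal X=\mathbb N$ and $\mathcal Y=\mathbb R$. Let $\mathcal H$ consist of the zero function and the spikes $f_k=2^k\mathbf 1_{\{k\}}$. Suppose $Y=0$ and $\mathbb P(X=k)=2^{-k}$. A learner that outputs $f_k$ for an unseen $k$ fits its sample, yet always has risk $1$.

At an unseen point, however, the two feasible labels behave differently. The label $2^k$ would determine the hypothesis, while the label $0$ would leave arbitrarily large disagreements open. In the terminology of Section 6, the first lowers the rank from $1$ to $0$ and the second preserves it. Preserving the rank is the right choice.

## 4. Main result: the tree characterization

Throughout, $\mathcal X$ and $\mathcal Y$ are Polish. The class $\mathcal H$ is *compactly parameterized* if $\mathcal H=\{h(\theta,\cdot):\theta\in\Theta\}$, where $\Theta$ is a compact Polish space and $h:\Theta\times\mathcal X\to\mathcal Y$ is Borel and continuous in $\theta$ for each $x$.

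Put $\mathcal Z:=\mathcal X\times\mathcal Y$. A *sample* is an element of the Polish space $\bigsqcup_{n\ge0}\mathcal Z^n$. It is *realizable* if some member of $\mathcal H$ fits all its entries. We write $s^\frown z$ for the sample $s$ with $z\in\mathcal Z$ appended. A *learning rule* $\mathcal A$ maps samples to predictors, with $(s,x)\mapsto\mathcal A(s)(x)$ universally measurable. This is the notion of measurability used by Tsir Cohen et al. (2026).

**Definition 4.1 ($(\gamma_k)$-Littlestone tree).** A *gap sequence* is a non-decreasing sequence $(\gamma_k)_{k\ge1}$ tending to infinity. A *$(\gamma_k)$-Littlestone tree of depth $n\le\infty$* assigns to each binary word $u$ with $|u|<n$ a triple $(x_u,y_{u0},y_{u1})\in\mathcal X\times\mathcal Y^2$, subject to two conditions:

1. $\ell(y_{u0},y_{u1})\ge\gamma_{|u|+1}$.
2. For each finite word $v$ with $|v|\le n$, the *path sample* $\big((x_{v_1\cdots v_{k-1}},\,y_{v_1\cdots v_k})\big)_{k=1}^{|v|}$ is realizable.

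The node $u$ lies at depth $|u|+1$. When $n$ is finite, the $2^n$ path samples of length $n$ are the *branches* of the tree.

**Theorem 4.2 (Main characterization; Tsir Cohen et al., 2026, Theorem 4.5).** *Let $\mathcal X$ and $\mathcal Y$ be Polish and let $\mathcal H$ be compactly parameterized. These two statements are equivalent.*

1. *Some learning rule $\mathcal A$ satisfies $R_\mu(\mathcal A(S_n))\to0$ almost surely for every realizable $\mu$. Here $S_n$ consists of the first $n$ terms of an i.i.d. sequence with law $\mu$.*
2. *There is no gap sequence $(\gamma_k)$ for which $\mathcal H$ has an infinite $(\gamma_k)$-Littlestone tree.*

*Proof.* Theorem 5.1 gives $(1)\Rightarrow(2)$, and Theorem 6.4 gives $(2)\Rightarrow(1)$. ∎

## 5. Lower bound: an infinite tree defeats every learner

**Theorem 5.1 (Lower bound).** *Suppose that a compactly parameterized class $\mathcal H$ has an infinite $(\gamma_k)$-Littlestone tree. For every learning rule $\mathcal A$, there is a realizable $\mu$ under which, almost surely, $R_\mu(\mathcal A(S_n))=\infty$ for all $n$.*

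*Proof.* The set $E$ of all pairs $(x_u,y_{ub})$ in the tree is countable. We can therefore list the samples with entries in $E$ as $s_1,s_2,\dots$, with each sample occurring infinitely often. Choose depths $k_1<k_2<\cdots$ with $\gamma_{k_m}\ge2^{m+1}$.

Walk down from the root. On reaching depth $k_m$, let $\xi_m$ be the instance at the current node. By the triangle inequality, one of its two outgoing labels, say $\eta_m$, satisfies
$$\ell\big(\mathcal A(s_m)(\xi_m),\eta_m\big)\ge2^m.$$
Follow that edge. At all other depths, follow edge $0$. Define
$$\mu:=\sum_{m\ge1}2^{-m}\delta_{(\xi_m,\eta_m)}.$$

The sets $\{\theta:h(\theta,\xi_m)=\eta_m\}$ are closed. Any finitely many of them intersect, because path samples are realizable. By compactness they have a common point, so $\mu$ is realizable.

Every sample $s$ with entries in $E$ satisfies
$$R_\mu(\mathcal A(s))\ \ge\sum_{m:\,s_m=s}2^{-m}\cdot2^m=\infty.$$
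Since $\mu(E)=1$, this applies almost surely to all the $S_n$. ∎

**Remark 5.2.** Randomized rules also fail. At depth $k_m$, choose a label for which the loss is at least $2^m$ with probability at least $1/2$. For each $s$, the reverse Fatou lemma shows that, with probability at least $1/2$, this happens for infinitely many $m$ with $s_m=s$. So at every sample size the risk is infinite with probability at least $1/2$.

## 6. Upper bound: without an infinite tree, preserving the rank is consistent

**Proof roadmap.** We define the rank in Section 6.1 and the rule in Section 6.2. Section 6.3 bounds the risk.

**Standing measurability facts.** We use three facts from Kechris (1995).

- **(F1)** In Polish spaces, the analytic sets include the Borel sets. They are closed under countable unions, countable intersections, Borel preimages and projections, and they are universally measurable (Section 14.A and Theorem 21.10).
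- **(F2)** For compact metrizable $\Theta$ and Polish $\mathcal Y$, the space $C(\Theta,\mathcal Y)$ of continuous maps is separable in the uniform metric (Theorem 4.19).
- **(F3)** A Borel map from a Polish space to a separable metric space is continuous for some finer Polish topology on its domain that has the same Borel sets (Theorem 13.11).

The map $x\mapsto h(\cdot,x)\in C(\Theta,\mathcal Y)$ is Borel. Indeed, its distance to a fixed element is a supremum of Borel functions of $x$, taken over a countable dense subset of $\Theta$, and by (F2) every open set is a countable union of balls. Theorem 4.2 depends on $\mathcal X$ only through its Borel sets, so by (F3) we may assume that this map is continuous. Then $h$ is jointly continuous, and so is the pseudometric
$$d(x,x'):=\max_{\theta\in\Theta}\ell\big(h(\theta,x),h(\theta,x')\big).$$
Moreover, the set $W_0$ of realizable samples is closed, being the projection of a closed set along the compact factor $\Theta$.

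### 6.1 The rank of a sample

**Definition 6.1 (Levels and label sets).** Starting from $W_0$, define for countable ordinals $\alpha$ and countable limit ordinals $\lambda$
$$
\begin{aligned}
L_\alpha(s,x)&:=\{y\in\mathcal Y:\ s^\frown(x,y)\in W_\alpha\},\\
W_{\alpha+1}&:=\Big\{s\in W_\alpha:\ \sup_{x\in\mathcal X}\operatorname{diam}L_\alpha(s,x)=\infty\Big\},\\
W_\lambda&:=\bigcap_{\alpha<\lambda}W_\alpha,
\end{aligned}
$$
where $\operatorname{diam}\emptyset=0$. The sets $W_\alpha$ decrease with $\alpha$.

**Lemma 6.2 (Basic properties).** *Each $W_\alpha$ is analytic and contains all subsequences of its members.*

*Proof.* Both properties hold for $W_0$ and pass to countable intersections. Suppose they hold for $W_\alpha$. If $s'$ is a subsequence of $s$, then $L_\alpha(s,x)\subseteq L_\alpha(s',x)$ for all $x$. So $s\in W_{\alpha+1}$ implies $s'\in W_{\alpha+1}$. Also,
$$W_{\alpha+1}=W_\alpha\cap\bigcap_{k\ge1}\big\{s:\ \exists x,y,y'\ \text{with}\ \ell(y,y')\ge k\ \text{and}\ s^\frown(x,y),\,s^\frown(x,y')\in W_\alpha\big\},$$
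which is analytic by (F1). ∎

**Lemma 6.3 (Exhaustion at a countable stage).** *Fix a gap sequence $(\gamma_k)$. If $\mathcal H$ has no infinite $(\gamma_k)$-Littlestone tree, then $W_\kappa=\emptyset$ for some countable ordinal $\kappa$.*

*Proof.* Suppose that every $W_\alpha$ is nonempty, and hence contains the empty sample. We construct an infinite tree.

Fix a complete compatible metric on $\mathcal X\times\mathcal Y^2$. The distance between two trees of the same finite depth is the largest distance between their triples at a common node. Call a set $U$ of $(\gamma_k)$-Littlestone trees of depth $n$ *large* if, for every countable $\alpha$, some tree in $U$ has all its branches in $W_\alpha$. Large sets have two properties.

*(i) If $U$ is large, so is the set of all extensions of its members to depth $n+1$.* Given $\alpha$, take a tree in $U$ with all branches in $W_{\alpha+1}$. For each branch $s$, there are $x$ and $y,y'\in L_\alpha(s,x)$ with $\ell(y,y')\ge\gamma_{n+1}$. Attaching these triples gives an extension with all branches in $W_\alpha$.

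*(ii) If $U$ is large and $\varepsilon>0$, then $U$ has a large subset of diameter at most $\varepsilon$.* By separability, $U$ is a countable union of sets $V_j$ of diameter at most $\varepsilon$. If each $V_j$ failed the definition at some $\alpha_j$, then $U$ would fail it at the countable ordinal $\sup_j\alpha_j$.

The set $U_0$ consisting of the tree of depth $0$ is large. Using (i) and (ii), choose for each $n\ge1$ a large set $U_n$ of depth-$n$ trees, of diameter at most $1/n$, whose members extend members of $U_{n-1}$. Pick $t_m\in U_m$ for each $m$.

For $m\ge n$, the truncation of $t_m$ to depth $n$ lies in $U_n$. So at each fixed node, the triples of the trees $t_m$ form a Cauchy sequence. Label the node with its limit. The gap inequalities hold in the limit because $\ell$ is continuous, and the path samples remain realizable because $W_0$ is closed. This is an infinite $(\gamma_k)$-Littlestone tree, a contradiction. ∎

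Assume from now on the hypothesis of Lemma 6.3, and fix such a $\kappa$. The first level that omits a given realizable sample $s$ has a successor index. Hence there is a unique $\alpha<\kappa$ with $s\in W_\alpha\setminus W_{\alpha+1}$. We call it the *rank* $r(s)$. By Lemma 6.2, adding examples never increases the rank.

### 6.2 The learning rule

Fix a dense sequence $q_1,q_2,\dots$ in $\mathcal Y$.

**Input.** A sample $s$ of length $n\ge1$ and an instance $x$.

**Output.** Let $\mathcal A(s)(x)$ be the first $q_j$ at distance less than $1/n$ from some element of $L_{r(s)}(s,x)$. If $s$ is not realizable or this set is empty, output $q_1$.

For fixed $n$ and $j$, the set of pairs $(s,x)\in\mathcal Z^n\times\mathcal X$ for which $q_j$ meets the distance condition is
$$\bigcup_{\alpha<\kappa}\big\{(s,x):\ s\in W_\alpha\setminus W_{\alpha+1}\ \text{and}\ \exists y\ \big[s^\frown(x,y)\in W_\alpha,\ \ell(q_j,y)<1/n\big]\big\}.$$
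Since $\kappa$ is countable, Lemma 6.2 and (F1) place this set in the $\sigma$-algebra generated by the analytic sets. Thus $\mathcal A$ is universally measurable, jointly in $(s,x)$.

### 6.3 Strong universal consistency

**Theorem 6.4 (Upper bound).** *Let $\mathcal H$ be compactly parameterized. Suppose that for some gap sequence $(\gamma_k)$ it has no infinite $(\gamma_k)$-Littlestone tree. Then the rule of Section 6.2 satisfies $R_\mu(\mathcal A(S_n))\to0$ almost surely for every realizable $\mu$.*

*Proof.* Let $Z_i=(X_i,Y_i)$ be i.i.d. with law $\mu$. Put $S_n=(Z_1,\dots,Z_n)$ and $d_n(x):=\min_{i\le n}d(x,X_i)$.

**Step 1: three almost sure events.** Each of the following holds with probability one.

*(a) Every $S_n$ is realizable.* Take parameters whose risks tend to $0$, and pass to a subsequence converging to some $\theta^*$. By Fatou's lemma, $h(\theta^*,\cdot)$ has risk $0$. It therefore fits every $Z_i$ almost surely.

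*(b) $d_n(x)\to0$ for $\mu$-almost every $(x,y)$.* Fix a countable base of $\mathcal X$. Almost surely, each basic set of positive probability contains some $X_i$. The union of the other basic sets is null, and every $x$ outside it lies in the closure of $\{X_i:i\ge1\}$. Continuity of $d$ gives the claim.

*(c) For all $n$ and all $\alpha<\kappa$: if $S_n^\frown Z_i\in W_\alpha$ for every $i>n$, then $S_n^\frown z\in W_\alpha$ for $\mu$-almost every $z$.* There are countably many pairs $(n,\alpha)$, so fix one. Since $W_\alpha$ is universally measurable, Fubini's theorem lets us condition on $S_n$. If $\{z:S_n^\frown z\notin W_\alpha\}$ has positive measure, then the independent points $Z_{n+1},Z_{n+2},\dots$ almost surely enter it.

Fix an outcome satisfying (a), (b) and (c).

**Step 2: the true label eventually preserves the rank.** The ordinals $r(S_n)$ are non-increasing, so there are $N\ge1$ and $\alpha$ with $r(S_n)=\alpha$ for all $n\ge N$. For $i>n\ge N$, the sample $S_n^\frown Z_i$ is a subsequence of $S_i\in W_\alpha$, and so belongs to $W_\alpha$. By (c), for every $n\ge N$,
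$$y\in L_\alpha(S_n,x)\qquad\text{for $\mu$-almost every }(x,y).\tag{1}$$

**Step 3: two bounds on the diameter.** Since $S_N\in W_\alpha\setminus W_{\alpha+1}$, the number
$$C:=\sup_x\operatorname{diam}L_\alpha(S_N,x)$$
is finite. For $n\ge N$, Lemma 6.2 gives $L_\alpha(S_n,x)\subseteq L_\alpha(S_N,x)$.

Also, each element of $L_\alpha(S_n,x)$ equals $h(\theta,x)$ for some $\theta$ that fits $S_n$. It is therefore within $d(x,X_i)$ of $h(\theta,X_i)=Y_i$ for every $i\le n$. Together, these give
$$\operatorname{diam}L_\alpha(S_n,x)\le\min\{C,\,2d_n(x)\}\qquad\text{for all }x\text{ and all }n\ge N.\tag{2}$$

**Step 4: dominated convergence.** For $n\ge N$, the prediction at $x$ is within $1/n$ of $L_\alpha(S_n,x)$ whenever that set is nonempty. By (1) and (2),
$$R_\mu(\mathcal A(S_n))\le\frac1n+\int\min\{C,\,2d_n(x)\}\,\mu(dx,dy).$$
The integrand is at most $C$, and by (b) it tends to zero almost everywhere. Hence $R_\mu(\mathcal A(S_n))\to0$. ∎

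## Impact Statement

This work simplifies the proof of a known theorem in learning theory. We expect its effects to be confined to research and teaching.
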